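# RankSplit: universal forking of randomized searches, with application to boosting trees

Claude

*Autonomous unpublished manuscript*

**Abstract** A randomized learning or search algorithm can be improved by forking it: partial runs are stored, and promising ones are continued several times. However, one rarely knows what a given score is worth at a given length. For restarts, which never fork, Luby, Sinclair and Zuckerman showed that knowing nothing about the problem costs a logarithmic factor. We solve the corresponding problem for forking. Our algorithm only compares partial runs of equal length, and the comparisons need not be transitive. If any strategy whose effort is monotone in the score finds a good run in $T$ expected steps, the algorithm does so in $O(T^3)$ steps, with no tuning. The exponent is optimal. More precisely, against strategies that use runs of length $H$ and oversample by at most $2^K$, the optimal cost is $\Theta(THK)$. The factor $H$ is the price of using comparisons in place of calibrated values. Consequences include a finite-time guarantee for searching boosting trees, and a version of the Sinclair–Jerrum counting theorem that needs only rough comparisons.

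**Keywords** Boosting · Random search · Restarts · Splitting · Ranking

## 1 Introduction

Randomly constraining the weak learner turns a boosting algorithm into a random walk down a tree of models. Kocsis, György and Bán (2013) proposed searching this tree, so that a good ensemble can be continued in several ways. The main difficulty is that the convergence rate of the base algorithm is unknown, so the performance of a partial model does not tell how much work it deserves. Their BoostingTree algorithm hedges over a one-parameter family of guesses. They proved it consistent and asked for a bound on its convergence rate.

Behind this request is a general question: how well can a randomized algorithm be forked by someone who does not know what its intermediate scores mean? For independent restarts the answer is classical. If the best restart strategy for a problem takes expected time $T$, one universal strategy takes $O(T\log T)$, and this is optimal (Luby et al. 1993). But forking can be exponentially faster than restarting, and a forking strategy depends on a whole function of length and score. Trying all such functions is out of the question.

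We show that a universal strategy nevertheless exists, and determine its cost. It competes with all *monotone* strategies, meaning those whose effort per unit of probability is, at each length, nondecreasing in the score. The competitor may be adaptive and may know the problem completely.

| Competitor, of expected cost $T$ | Optimal universal cost |
|---|---|
| Restarts (Luby et al. 1993) | $\Theta(T\log T)$ |
| Monotone forking without scores (Sect. 4.4) | $\Theta(T^2)$ |
| Monotone forking with scores (Theorems 2 and 3) | $\Theta(T^3)$ |

The algorithm, RankSplit, makes one pass over the lengths. It maintains a weighted population and continues each member in proportion to its weight divided by the total weight ranked at least as high. Neither independent gains nor a convergence rate is assumed. The results concern this new selection rule; we do not prove a rate for the original rule of BoostingTree.

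Section 2 discusses earlier work. Section 3 presents the algorithm and its guarantees, and Sect. 4 proves matching lower bounds. Section 5 concludes.

## 2 Related work

BoostingTree takes its selection rule from MetaMax (György and Kocsis 2011), which follows DIRECT (Jones et al. 1993). Munos (2011) and Bartlett et al. (2019) analyzed related tree searches that adapt to unknown smoothness. Their bounds depend on the *number* of near-optimal nodes at each depth. Our bound depends on the *proportion* of highly ranked nodes that lead to success, so it can be polynomial when that number is exponential. Search in trees with independent edge gains was studied by Aldous (1992) and Pemantle (2009).

In rare-event simulation, forking is called splitting (Kahn and Harris 1951). Its usual analysis assumes a well-designed importance function (e.g., Dean and Dupuis 2011). Adaptive multilevel splitting (Cérou and Guyader 2007) learns its thresholds, but requires scores at different times to be on a common scale. Aldous and Vazirani (1994) analyzed forking when one only sees whether a run has ended. Chen (1992) and Prellberg and Krawczyk (2004) keep samples in every cell of a given partition of the states, at a cost that grows with the number of cells.

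RankSplit is a weighted ensemble method in the sense of Huber and Kim (1996), and the martingale decomposition of its variance is standard (Aristoff 2018). The closest earlier idea is the $1/k$ ensemble of Hesselbo and Stinchcombe (1995). They observed that, on a fixed state space, sampling by inverse rank covers every monotone reweighting within a logarithmic factor. Nested sampling (Skilling 2006) is related. We apply this idea to a growing tree whose ranks are unknown. A central point of the proof is that the estimated ranks need not be accurate.

Sinclair and Jerrum (1989) showed that rough numerical estimates of the number of solutions below each node suffice for accurate counting and sampling. Rohatgi et al. (2025) and Golowich et al. (2026) proved guarantees of this kind for backtracking and particle filtering in language models. Azarmehr et al. (2026) characterized optimal rewinding for a known Markov chain, and Orseau et al. (2024) analyzed tree search with given rerooting weights. These methods take numerical values as input. We know of no earlier guarantee against all monotone strategies, nor of a lower bound for that task.

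## 3 The RankSplit algorithm

We describe a randomized algorithm by a countable rooted tree. A node $x$ is a partial run, with length $|x|$ and parent $x^-$. A run passes through $x$ with probability $\pi(x)>0$. Some leaves are *good*. Nodes that are not leaves, including the root, are *open*.

A *call* at an open node $x$ returns a copy of its child $y$ with probability $\pi(y)/\pi(x)$, independently of earlier calls. A *strategy* starts from the root and makes calls at nodes it has generated. It succeeds if it generates a good leaf. In boosting, a call draws a constraint and fits one weak hypothesis, and a model is good if it reaches a target performance within the permitted length.

Open nodes of equal length can be compared. We write $y\succeq x$ if $y$ is judged at least as promising as $x$.

**Assumption 1** For all open $x,y$ of equal length, including $x=y$, either $x\succeq y$ or $y\succeq x$, or both.

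The main example is a score $f$, with $y\succeq x$ when $f(y)\ge f(x)$. A *comparison-based* strategy observes only the outcomes of comparisons and whether each generated copy is open, good, or another leaf. Other strategies may know everything.

Write the expected number of calls that a strategy makes at $x$ as $\ell(x)\pi(x)$. We call $\ell$ its *density* and $\sup\ell$ its *amplification*. A single run has density one. The strategy is *monotone* if $y\succeq x$ implies $\ell(y)\ge\ell(x)$. The *ordered cost* of any strategy is

$$
\sum_{y\text{ open}}\pi(y)\sup_{x\preceq y}\ell(x). \tag{1}
$$

This is at least the expected number of calls, with equality for monotone strategies.

Any fixed schedule of restarts is monotone. So is splitting with a positive importance function $\phi(n,f)$ that is nondecreasing in $f$. In that method a copy is continued, on average, its importance divided by its parent's importance many times, and the density is proportional to $\phi$. One example is $\phi=\exp(\beta(f+c\,h(n)))$ with $\beta>0$, a soft version of the BoostingTree index. We will compete with all such functions at once.

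The analysis needs only the distribution of the good leaf that the competitor finds. For a probability distribution $\nu$ on good leaves, let $\nu(x)$ be the mass at or below $x$, and put

$$
L(x)=\frac{\nu(x)}{\pi(x)},\qquad g(y)=\sup\{L(x):x^-\preceq y\}.
$$

At the root $L=1$, and a call at $x$ returns a child whose expected value of $L$ is $L(x)$. For positive integers $H,K$, we call $\nu$ a *$(T,H,K)$-certificate* if it is supported on lengths at most $H$ and

$$
L\le 2^K,\qquad \sum_{y\text{ open}}\pi(y)g(y)\le T. \tag{2}
$$

The algorithm, shown in Fig. 1, is not given the certificate.

> **Parameters:** positive integers $N,H,K$.
>
> **Initialization:** one copy of the root, with weight 1.
>
> For $n=0,\dots,H-1$, let $(x_i,w_i)$ be the open copies of length $n$ and their weights. Independently for each $i$:
>
> (a) Compute $r_i=2^{-K}+\sum_{j:\,x_j\succeq x_i}w_j$.
>
> (b) Round $Nw_i/r_i$ randomly to an adjacent integer $c_i$, preserving its mean.
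>
> (c) Make $c_i$ calls at $x_i$, and give each resulting copy weight $r_i/N$.
>
> **Output:** all good copies, with their weights.

**Fig. 1** The RankSplit algorithm

### 3.1 Theoretical results

We first check that every successful strategy supplies a certificate.

**Lemma 1** *Suppose a strategy has ordered cost $T$ and succeeds with probability at least $1/2$.*

*(a) If it uses lengths at most $H$ and has amplification at most $2^K$, there is a $(2T,H,K+1)$-certificate.*

*(b) In every case there is a $(4T,t,t+2)$-certificate, where $t=\lfloor4T\rfloor$.*

*Proof* The expected number of generated copies of a non-root node $x$ is $\ell(x^-)\pi(x)$. For (a), let $\nu$ be the law of the first good leaf found, conditional on success. Then $L(x)\le2\ell(x^-)$, which gives (2).

For (b), Markov's inequality shows that the strategy succeeds within $t$ calls with probability at least $1/4$. Condition on this event instead, obtaining $L(x)\le4\ell(x^-)$. To generate a leaf $z$, some $|z|$ of the first $t$ calls must produce its successive edges. For any fixed choice of these calls, this has probability at most $\pi(z)$. Hence $\nu(z)\le4\cdot2^t\pi(z)$. Summing over the leaves below a node gives $L\le2^{t+2}$ everywhere. □

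The next lemma controls the population size. Similar inequalities occur in online learning with feedback graphs (Alon et al. 2013).

**Lemma 2** *Let open nodes $x_i$ of equal length have positive weights of finite total $W$, and put $\rho_i=\sum_{j:\,x_j\succeq x_i}w_j$. For every $\delta>0$,*

$$
\sum_i\frac{w_i}{\delta+\rho_i}\le2\ln\Bigl(1+\frac{W}{2\delta}\Bigr).
$$

*Proof* Let $F(s)$ be the weight of $B=\{i:\rho_i\le s\}$. By Assumption 1,

$$
sF(s)\ge\sum_{i\in B}w_i\rho_i\ge\sum_{i,j\in B:\ x_j\succeq x_i}w_iw_j\ge\tfrac12F(s)^2.
$$

Thus $F(s)\le\min(2s,W)$. The sum in the lemma equals $\int_0^\infty F(s)(\delta+s)^{-2}\,ds$, and integrating the bound proves the claim. □

We can now prove the main guarantee.

**Theorem 1** *RankSplit makes at most $1.4NK$ calls per length in expectation. Suppose there is a $(T,H,K)$-certificate, and let $Z$ be the sum of $wL(z)$ over the output pairs $(z,w)$. Then*

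$$
\mathbb EZ=1,\qquad \mathbb E\min\{(Z-1)^2,1\}\le\frac{2(T+H)}N. \tag{3}
$$

*In particular, with $N=\lceil4(T+H)\rceil$ it succeeds with probability at least $1/2$, using $O((T+H)HK)$ expected calls.*

*Proof* Steps (b) and (c) preserve expected weight. By induction on the length, every node $y$ with $|y|\le H$ satisfies

$$
\mathbb E[\text{total weight of the copies of }y]=\pi(y). \tag{4}
$$

The total open weight at any length therefore has mean at most one. By Lemma 2 and Jensen's inequality, the expected number of calls at that length is at most $2N\ln(1+2^{K-1})\le1.4NK$.

Let $Z_n$ be the sum of $wL$ over copies of length $n$ and copies of shorter leaves. This is a martingale with $Z_0=1$ and $Z_H=Z$. Define

$$
\Gamma_n=\sum_jw_jg(x_j),
$$

where the sum is over open copies of length $n$. By (2) and (4), $\sum_{n<H}\mathbb E\Gamma_n\le T$.

Condition on the history $\mathcal F_n$ up to length $n$. Let $Y_i$ be the value of $L$ at a random child of $x_i$, and let $u_i$ be the supremum of $L$ over those children. Random rounding gives $\operatorname{Var}c_i\le\mathbb Ec_i$. The children of copy $i$ therefore contribute variance

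$$
\frac{r_i^2}{N^2}\Bigl(\mathbb Ec_i\operatorname{Var}Y_i+\operatorname{Var}c_i\,(\mathbb EY_i)^2\Bigr)
\le\frac{r_iw_i}{N}\,\mathbb EY_i^2
\le\frac{r_iu_i}{N}\,w_iL(x_i).
$$

We have $u_i\le2^K$, and $u_i\le g(x_j)$ whenever $x_j\succeq x_i$. Consequently

$$
r_iu_i=2^{-K}u_i+\sum_{j:\,x_j\succeq x_i}w_ju_i\le1+\Gamma_n.
$$

This holds for all $i$, however inaccurate the empirical ranks are. Summing the independent contributions gives

$$
\operatorname{Var}(Z_{n+1}\mid\mathcal F_n)\le\frac{Z_n(1+\Gamma_n)}N.
$$

Let $\tau$ be the first $n$ with $Z_n\ge2$, or $H$ if there is none. By orthogonality of martingale increments,

$$
\mathbb E(Z_\tau-1)^2\le\frac2N\sum_{n<H}\mathbb E(1+\Gamma_n)\le\frac{2(T+H)}N.
$$

Since $\min\{(Z-1)^2,1\}\le(Z_\tau-1)^2$, we obtain (3). Failure implies $Z=0$, so (3) also bounds the failure probability. □

The parameters can be removed by doubling.

**Theorem 2** *There is a comparison-based strategy without parameters that has the following properties.*

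*(a) If some strategy of ordered cost $T$ succeeds with probability at least $1/2$, it finds a good leaf after $O(T^3)$ expected calls.*

*(b) If there is a $(T,H,K)$-certificate, it finds a good leaf after $O(B\log^2B)$ expected calls, where $B=(T+H)HK$.*

*Proof* Alternate the calls of two schedules, stopping at the first success.

In stage $s$, the first schedule runs RankSplit four times with $H=K=2^s$ and $N=8\cdot2^s$. The stage has expected cost $O(8^s)$. Once $2^s\ge4T+2$, Lemma 1(b) and Theorem 1 show that it fails with probability at most $1/16$. Summing the geometric series proves (a).

In stage $s$, the second schedule runs RankSplit twice for every triple of powers of two with $NHK=2^s$. This has expected cost $O(s^22^s)$. Once $2^s\ge32B$, consider the triple obtained by rounding the certificate's $H$ and $K$ up to powers of two. Each of its runs fails with probability at most $1/2$, so the stage fails with probability at most $1/4$. Summing again proves (b). □

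We give three applications. The first concerns a boosting tree with $b\ge2$ equally likely constraints at each node.

**Corollary 1** *Let $S$ be any nonempty set of good models of length $H$. Let $k_n$ count the open models of length $n$ ranked at least as high as some prefix of a member of $S$. Let $s_n$ be the largest fraction of $S$ sharing one prefix of length $n$. With suitable parameters, RankSplit succeeds with probability at least $1/2$ after*

$$
O\Bigl(H^2\,b\log b\sum_{n<H}k_ns_n\Bigr)
$$

*expected weak-learner calls.*

*Proof* Take $\nu$ uniform on $S$. At length $n$, the function $g$ is at most $b^{n+1}s_n$ and is nonzero on $k_n$ nodes, each of probability $b^{-n}$. Apply Theorem 1 with $T=b\sum_nk_ns_n$ and $K=\lceil H\log_2b\rceil$. Since $k_ns_n\ge1$, we have $T\ge H$. □

The second application replaces the numerical estimates of Sinclair and Jerrum (1989) by imprecise comparisons of the kind studied by Ajtai et al. (2016). Suppose all runs end by length $H$. Let $V(x)$ be the probability that a run from $x$ ends at a good leaf, and let $p>0$ be its value at the root.

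**Corollary 2** *Let $b,\kappa\ge1$ and $0<\varepsilon\le1$. Suppose $V(x)\le bV(x^-)$ for all non-root $x$, and that $y\succeq x$ implies $V(x)\le\kappa V(y)$. Run RankSplit with $K\ge\log_2(1/p)$ and $N=\lceil16b\kappa H/\varepsilon^2\rceil$. Then:*

*(a) The total output weight is an unbiased estimate of $p$, with relative error at most $\varepsilon$ with probability at least $3/4$.*

*(b) An output leaf chosen in proportion to its weight is within total variation distance $\varepsilon/2$ of a run conditioned to be good. An empty output counts as a separate outcome.*

*The expected number of calls is $O(b\kappa H^2K/\varepsilon^2)$.*

*Proof* Let $\nu$ be the conditioned law. Then $L=V/p$ and $g\le b\kappa V/p$, so $T=b\kappa H$ is admissible. The output weight is $pZ$, and the bound in (3) is at most $\varepsilon^2/4$. This proves (a).

For a set $A$ of good leaves, let $Z_A$ be its contribution to $Z$. By (4), $\mathbb EZ_A=\nu(A)$. Thus $\nu(A)$ exceeds the probability of choosing a leaf in $A$ by

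$$
\mathbb E[Z_A(1-1/Z);\,Z>0]\le\mathbb E(Z-1)^+=\mathbb E(1-Z)^+\le\varepsilon/2,
$$

where the last step uses (3) and the Cauchy–Schwarz inequality. □

If every transition has probability at least $1/b$, the first hypothesis is automatic and $p\ge b^{-H}$. The comparisons may be arbitrary for pairs whose values are within a factor $\kappa$.

Finally, the ranking may make gross errors, provided it is good on average. Suppose $\succeq$ comes from a score, and put $\rho(x)=\sum_{y\succeq x}\pi(y)$. For a distribution $\nu$ on good leaves, consider the weighted pairwise ranking loss

$$
\sum_{x\ne\mathrm{root}}\nu(x)L(x)\rho(x^-). \tag{5}
$$

It penalizes ranking a random partial run at least as high as a successful one.

**Corollary 3** *Suppose $\nu$ is supported on lengths at most $H$, satisfies $L\le2^K$, and has loss (5) at most $\Lambda$, where $\Lambda\ge1$. With suitable parameters, RankSplit succeeds with probability at least $1/2$ after $O(\Lambda H^2K^2)$ expected calls.*

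*Proof* Condition $\nu$ on the sum of $L(x)\rho(x^-)$ along the path being at most $2\Lambda$. This event has probability at least $1/2$. For the conditioned distribution, transitivity gives

$$
g(y)\le\min\{4\Lambda/\rho(y),\,2^{K+1}\}\le\frac{8\Lambda}{2^{-K}+\rho(y)}.
$$

Lemma 2, applied with weights $\pi$, shows that it is a $(12\Lambda HK,H,K+1)$-certificate. □

### 3.2 An illustrative example

Let a run consist of $H$ fair bits, and let its score be the number of ones so far. For an unknown constant $\theta\in(1/2,1)$, a leaf is good if its score is within $\sqrt H$ of $\theta H$. This is a simple model of overfitting: a high training score is necessary, but the highest scores are not wanted.

A single run succeeds with probability $e^{-\Omega(H)}$, so restarts take exponential time. Beam search of width $W$ retains $W$ highest-scoring nodes of the entire level. Indeed, appending a one to every retained node gives $W$ children at least as high as any child of a discarded node. Exponentially many nodes outrank all parents of good leaves, so $W$ must also be exponential.

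Now let $\nu$ be the law of independent Bernoulli($\theta$) bits conditioned to be good. The conditioning event has probability at least $3/4$ by Chebyshev's inequality. Hence

$$
g(y)\le\tfrac83(2\theta)^{f(y)}(2-2\theta)^{|y|-f(y)},
$$

and the right side has mean $8/3$ at each length. We obtain a $(3H,H,H)$-certificate. With $N=16H$ and $K=H$, RankSplit succeeds with probability at least $1/2$ in at most $23H^3$ expected calls, for every $\theta$. Applying a different increasing transformation to the score at each length changes nothing.

### 3.3 Implementation issues

With a score, step (a) requires one sort and one cumulative sum. A general relation requires quadratically many comparisons in the population size. Only the current population must be stored, and all calls at one length can run in parallel.

Several scores can be used together, such as a surrogate loss and a ranking measure. With $d$ scores, take $r_i$ to be the smallest of the $d$ values from step (a). The bound on the calls grows by a factor $d$. The variance argument then applies to whichever score is best at each length.

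## 4 Lower bounds

We first show that Theorems 1 and 2(a) are optimal up to constants. We then show that the factor $H$ remains when the competitor spreads its effort evenly, and disappears when calibrated values are available.

### 4.1 Arbitrary monotone strategies

Both lower bounds use the following observation. Suppose a secret node is uniform among $D$ candidates. A call there wins with probability $1/M$, calls at other candidates never win, and losing calls look the same whichever node is secret. Then

$$
\Pr(\text{a win within }u\text{ calls})\le\frac{u}{MD}. \tag{6}
$$

To see this, run the strategy with all wins suppressed. Its calls are independent of the secret and agree with the real execution up to the first win. A union bound gives (6).

**Theorem 3** *Let $T\ge H\ge K\ge\max(40,2\log_2T)$. There is a family of problems with scores such that:*

*(a) Each has a monotone strategy with success probability at least $1/2$, expected cost at most $T$, lengths at most $H$ and amplification at most $2^K$.*

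*(b) Any strategy that succeeds on each problem with probability at least $1/2$ within $t$ calls has $t=\Omega(THK)$, even if it knows the family and sees the scores.*

*Proof* Put $k=\lfloor K/20\rfloor$, $h=\lfloor H/20\rfloor$ and $M=\lfloor T/20\rfloor$. A run tosses fair coins until the first tail or the $k$th head. It then proceeds deterministically to length $k+h$. Its score is its number of heads.

A problem is specified by a secret node, of length $n^*\in\{k,\dots,k+h-1\}$ and score $j^*\in\{1,\dots,k\}$. A call there produces a good leaf with probability $1/M$ and the usual child otherwise. There are no other good leaves. By (6), we need $t\ge Mkh/2$, proving (b).

For (a), repeat each of the first $j^*$ tosses until it gives a head. From the resulting node, make four independent runs to length $n^*$, and call each endpoint $2M$ times. The expected cost is at most $2k+4(k+h)+8M\le T$. Each run reaches the secret with probability at least $1/2$, so the success probability is at least $\frac{15}{16}(1-e^{-2})>1/2$.

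Below length $j^*$, only the top node is called. At lengths from $j^*$ to $n^*$, the density is constant on scores at least $j^*$ and zero on lower scores. The strategy is therefore monotone. Its amplification is at most $8M2^k\le2^K$. □

Taking $H=K=T$ and applying Markov's inequality shows that the expected cost in Theorem 2(a) cannot be $o(T^3)$.

### 4.2 Strategies of bounded width

The preceding competitor concentrates much of its effort at one length. One might hope to do better against competitors that make $O(C)$ expected calls at every length. Theorem 1 gives $O(CH^2K)$ in this case, and that too is nearly optimal.

**Theorem 4** *Let $C\ge1$ be an integer, let $H$ be sufficiently large, and suppose $2\log_2H\log_2(CH)\le K\le H$. There is a family of problems with scores such that:*

*(a) Each has a monotone strategy with success probability $3/4$, at most $6C$ expected calls per length, lengths at most $H$ and amplification at most $2^K$.*

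*(b) Any comparison-based strategy that succeeds on each problem with probability at least $1/2$ within $t$ calls has $t=\Omega(CH^2K/\log^5H)$.*

The construction exploits a circularity. Recognizing an unusually high score requires many independent runs to compare with, and keeping those runs alive requires recognizing their unusually high scores.

Put $h=2^m$ and $M=Ch$. A *lane* is the following process. Its first step draws a *seed*. For each phase $i=1,\dots,m$, the seed contains a uniform *key position* in $\{1,\dots,h\}$ and uniform numbers $U_{i,1},\dots,U_{i,h}\in(0,1)$, all independent. We discretize these numbers below.

The run then passes through the $m$ phases, each of $h$ steps. The step from the key position is a *win* with probability $1/M$. A run that finishes a phase without a win ends. Within phase $i$, the key node has score 1 and nodes after a win have score 2. All other nodes are *ordinary*, with score $U_{i,n}$ at position $n$.

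**Lemma 3** *Let $\varepsilon=1/(40m)$ and $t_0=\varepsilon^2Mh$. A comparison-based strategy completes a lane within $t_0$ calls with probability at most $1/5$, even if it is told which calls win.*

*Proof* Let $W_i$ count the seeds that win phase $i$ within these calls, and put $R_i=\varepsilon h2^{1-i}$. Since $\mathbb EW_1\le t_0/M$, we have $\Pr(W_1>R_1)\le\varepsilon$. Also $R_m<1$. It suffices to prove

$$
\Pr(W_i\le R_i,\ W_{i+1}>R_{i+1})\le8\varepsilon, \tag{7}
$$

because then $\Pr(W_m\ge1)\le8m\varepsilon=1/5$.

Let $R=\lfloor R_i\rfloor$. The claim is trivial if $R=0$. Otherwise, stop the strategy when an $(R+1)$st seed enters phase $i+1$. A seed's data for that phase have no effect before it enters. We may therefore sample $R$ independent sets of data in advance and assign them in order of entry. Tell the strategy, at every position of the phase, how the nodes of these $R$ seeds that have not won compare with one another.

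Fix one of these seeds, $F$, and condition on the key positions of the others. Call the remaining positions *free*. Their number $a$ is at least $h/2$. The key of $F$ fails to be free with probability at most $R/h\le\varepsilon$. Condition on its being free, and let $D$ be the set of free positions where $F$ ranks first.

At a free position other than this key, the ordering is uniform among all $R!$ orderings. At the key it is uniform among those with $F$ first. The orderings at different positions are independent given the keys. It follows that, given the orderings, the key of $F$ is uniform on $D$. It also follows that

$$
|D|\sim1+\operatorname{Bin}(a-1,1/R),\qquad \mathbb E\frac1{|D|}\le\frac Ra\le\frac{2R}h.
$$

Set $u=t_0/(\varepsilon R_i)$. Applying (6) given the orderings, the probability that $F$ wins within its first $u$ calls in this phase is at most $2Ru/(Mh)\le2\varepsilon$. Allowing for a key that is not free raises this bound to $3\varepsilon$.

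At most $t_0/u=\varepsilon R_i$ seeds receive more than $u$ calls. The expected number of winning seeds in the stopped execution is thus at most $4\varepsilon R_i$. Markov's inequality gives (7). □

Round the numbers $U_{i,n}$ to a finite grid in $(0,1)$. Choose it so fine that rounding creates a tie among $\lceil t_0\rceil$ seeds with probability at most $1/20$. The lane is now finite, and Lemma 3 holds with $1/4$ in place of $1/5$.

*Proof of Theorem 4* Choose the largest $m$ with $mh+1\le H/2$, and put $k=\lfloor K/(2m)\rfloor$. A run begins by tossing fair coins. If its first tail follows exactly $jm$ heads, where $0\le j<k$, it waits until length $km$ and then follows lane $j$. Any other first tail, or $km$ heads, ends the run.

Nodes still tossing coins rank highest. Other nodes are ordered first by lane number and then by their score within the lane. Completing a secret lane $j^*$ gives a good leaf, while completing any other lane does not.

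For (b), consider the execution in which no lane is good. Fewer than $t/t_0$ lanes receive more than $t_0$ of the first $t$ calls. Any fixed lane is completed within $t_0$ of its own calls with probability at most $1/4$, since a strategy for that lane can simulate the rest of the tree. For a uniform secret, the success probability is therefore at most $1/4+t/(kt_0)$. Hence

$$
t\ge kt_0/4=\Omega(CH^2K/\log^5H).
$$

For (a), obtain $j^*m$ heads by repeating tosses, and start two independent runs from there. Each enters lane $j^*$ with probability $1/2$, and a higher lane with probability at most $1/h$. At every key node, call until there is a win, and continue from the win. If the first call loses, also follow that losing run to the end of its phase. In higher lanes, make $M-1$ extra calls at each ordinary node and discard the results.

In phase $i$, the density is zero in lower lanes and $2h^{j^*}M^{i-1}$ at ordinary nodes of lane $j^*$. It is $2h^{j^*}M^i$ at all other open nodes. At earlier lengths it is constant above a score threshold and zero below. Thus the strategy is monotone.

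It succeeds with probability $3/4$. Its expected number of calls per length is at most

$$
2\Bigl(\frac{2+C}{2}+\frac{M+1}{h}\Bigr)\le6C.
$$

Its lengths are at most $km+1+mh\le H$, and its amplification is at most $h^kM^m\le2^K$. □

### 4.3 Calibrated values

Suppose now that a numerical upper bound on $L$ is available. We use the RESTART scheme of Villén-Altamirano and Villén-Altamirano (1991), whose large-deviation behavior was analyzed by Dean and Dupuis (2011). The following finite bound requires no further accuracy from the values.

**Theorem 5** *Let $\nu$ be a distribution on good leaves of length at most $H$, with $L\le2^K$. Suppose the strategy can evaluate a function $\phi$ with $\phi(x^-)\ge L(x)$ for all non-root $x$ and $\sum_{x\text{ open}}\pi(x)\phi(x)\le T$. Then it can find a good leaf in at most $(2T+H)(2K+1)$ expected calls.*

*Proof* Define the *level* $a(x)$ as the least nonnegative integer with $2^{a(x)}\ge\min(\phi(x),2^K)$. Write $a^-(x)$ for the parent's level, taking it to be zero at the root. Then $L(x)\le2^{a^-(x)}$.

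A trial starts with one copy of the root, labeled 0. An open copy of $x$ with $|x|<H$ is dropped if its label exceeds $a(x)$. Otherwise it makes one call with its own label. It also makes $2^{j-1-a^-(x)}$ *new* calls with label $j$, for each $a^-(x)<j\le a(x)$. Children inherit the label of the call.

By induction, the expected number of calls at $x$ is $\pi(x)$ for label 0 and $2^{j-1}\pi(x)$ for each label $1\le j\le a(x)$. Their total is $2^{a(x)}\pi(x)$, so a trial has expected cost at most $2T+H$. Give each copy of a good leaf $z$ the value $L(z)2^{-a^-(z)}\le1$. The total value $Z$ has mean one, and the expected value below any node $x$ is $\nu(x)$.

For a good leaf $z$ below $x$, let $\mu=\mu(x,z)$ be the minimum level on the path from $x$ to $z^-$. A call at $x$ with label $j>\mu$ produces no copy of $z$. If $j\le\mu$, only its original label survives at a node of level $\mu$, since labels created on the way exceed $\mu$. Applying the preceding induction from that node, with levels shifted by $\mu$, shows that the call produces $2^{a^-(z)-\mu}\pi(z)/\pi(x)$ copies of $z$ in expectation. Their expected value is $2^{-\mu}\nu(z)/\pi(x)$.

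Let $B_x$ be the set of good leaves $z$ below $x$ with $\mu(x,z)>a^-(x)$. One copy of $x$ makes fewer than $2^{\mu-a^-(x)}$ new calls with labels at most $\mu$. Its new calls therefore produce expected value at most $2^{-a^-(x)}\nu(B_x)/\pi(x)$.

Two distinct good copies descend from different calls of their last common copy, and at least one of those calls is new. Different calls evolve independently. Thus the ordered pairs that separate at copies of $x$ contribute at most

$$
2\nu(x)\,2^{-a^-(x)}\frac{\nu(B_x)}{\pi(x)}\le2\nu(B_x)
$$

to $\mathbb EZ^2$. A leaf belongs to at most $K$ sets $B_x$, because the corresponding levels $a^-(x)$ strictly increase along its path and are less than $K$. The diagonal terms contribute at most one, so $\mathbb EZ^2\le2K+1$.

A trial therefore succeeds with probability at least $(\mathbb EZ)^2/\mathbb EZ^2\ge1/(2K+1)$. Repeat independent trials until one succeeds, and apply Wald's identity. □

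### 4.4 Discussion

For $T\ge H$, calibrated values give cost $O(TK)$, whereas comparisons require order $THK$ in the range of Theorem 3.

If there are no scores, all open nodes of equal length tie. RankSplit then makes at most $N$ expected calls per length, and the first schedule of Theorem 2 costs $O(T^2)$. The construction of Theorem 3 without its coin tosses gives the matching lower bound.

A restriction such as monotonicity is necessary: the ordered cost (1) cannot be replaced by the actual cost of every strategy that uses score thresholds. Let a run consist of $H$ independent bits, each equal to one with probability $1/(2H)$. Let the score be the latest bit, and let one secret string be good. An informed strategy repeats a step until it scores one wherever the secret has a one, and accepts the first result elsewhere. It succeeds with probability at least $1/2$ at expected cost at most $2H^2$. Without the secret, $t$ calls succeed with probability at most $t2^{-H}$ on average. Here the score discards the history on which success depends, and the ordered cost accounts for this.

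## 5 Conclusions

Forking admits a universal strategy. Using only comparisons at equal lengths, RankSplit competes with every monotone strategy at cubic cost, and no strategy has a smaller worst-case order. The finer bound $THK$ is also tight, and remains so up to logarithmic factors against competitors of bounded expected width.

For boosting, the guarantee is polynomial whenever the prefixes of good models are sufficiently dense among highly ranked models, whatever the convergence rate of the base algorithm. We have not established this condition for a particular boosting algorithm or dataset, and we report no experiments. Doing so, and removing the logarithmic gap in Theorem 4, are natural next steps.
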